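# A Short Proof of Finite ε-Convergence for the Primal-Relaxed Dual Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** An elementary proof is given that the GOP algorithm of Floudas and Visweswaran stops after finitely many iterations for every tolerance ε > 0. The assumptions are compact domains, continuous data, feasible convex primal problems, and locally bounded, nonempty multiplier sets. In addition, either the qualifying constraints are linear, as in the original proof, or the data are differentiable in the primal variables. The proof consists of one continuity estimate and a count of the nodes of a tree, and it bounds the number of iterations. When each subproblem inherits its constraints from its parent, as in the branch-and-bound form of the algorithm, a short induction gives ε-global optimality. For the selection rule originally printed, a bilinear example shows that ε-global optimality is false.

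**Key Words.** Global optimization, biconvex programming, primal-relaxed dual methods, finite termination, ε-optimal solutions.

## 1. Introduction

The GOP algorithm of Floudas and Visweswaran (Refs. 1 and 2) extends the decomposition method of Geoffrion (Ref. 3) to biconvex programs. Generalizations are due to Liu and Floudas (Refs. 4 and 5), and accounts are given by Floudas (Ref. 6) and by Gorski, Pfeuffer and Klamroth (Ref. 7). Branch-and-bound formulations appear in Refs. 8 and 9, and statistical applications in Refs. 9 and 10.

Convergence proofs for methods that accumulate cuts include: (a) limit arguments for the multipliers and the value function (e.g. Refs. 1 and 3); (b) applications of a general cutting plane theory (e.g. Refs. 11 and 12); and (c) arguments showing that a cut keeps later trial points away from the point that generated it (e.g. Refs. 13-15).

This paper gives a proof of type (c) for the GOP algorithm. The closest earlier argument is that of Ahmed, Cabral and da Costa (Ref. 14, Section 2.2), who observe that tight, uniformly Lipschitz cuts suffice for convergence. Iterations are counted by covering numbers in Ref. 15. In those methods, each trial point is computed from all the preceding cuts. In the GOP algorithm, it may have been stored long before the latest cuts were made. We therefore apply the separation argument along the branches of a tree.

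The main result of Ref. 1 has two parts, which are treated as follows.

(a) *Finite ε-convergence* (Theorem 7.1 of Ref. 1) is proved in full, for the algorithm as printed and for its branch-and-bound form. We need no more than the stated hypotheses and the linearity of the qualifying constraints, which the original proof also uses. Linearity may be replaced by differentiability in $x$, but it cannot simply be dropped.

(b) *ε-Global optimality* (Theorem 7.2 of Ref. 1) is proved under the same assumptions for the branch-and-bound form. For the algorithm as printed it is false in general, and we prove it only for runs that satisfy an explicit covering condition.

Section 2 states the problem, Section 3 derives the properties of the cuts, and Section 4 describes the algorithm. Section 5 proves the two theorems. Sections 6 and 7 contain counterexamples, on which the proofs do not depend. No result from the references is used in the proofs.

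## 2. Statement of the Problem

Consider the problem

$$f^*=\min\{f(x,y):\ g(x,y)\le 0,\ h(x,y)=0,\ x\in X,\ y\in Y\}. \tag{1}$$

Here $X=\prod_{i=1}^n[x_i^L,x_i^U]$ with $x_i^L<x_i^U$, and $Y\subset\mathbb R^{n_2}$ is nonempty and compact. As in Ref. 1, the bounds on $x$ are among the constraints $g\le0$ and receive multipliers. Accordingly, the functions are given on $W\times Y$, where $W$ is an open convex set containing $X$, such as $\mathbb R^n$.

For fixed $y\in Y$, the **primal problem** is

$$v(y)=\min_x\{f(x,y):\ g(x,y)\le0,\ h(x,y)=0\}. \tag{2}$$

For $u=(\lambda,\mu)$ with $\mu\ge0$, the Lagrange function is

$$L(x,y,u)=f(x,y)+\lambda^Th(x,y)+\mu^Tg(x,y).$$

The set $U(y)$ of optimal multipliers consists of those $u$ for which $\inf_{x\in W}L(x,y,u)=v(y)$.

At iteration $k$, the algorithm has a trial point $y^k$, a solution $x^k$ of (2) at $y^k$, and a multiplier $u^k\in U(y^k)$. It forms the gradient

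$$a_k(y)=\nabla_xL(x^k,y,u^k),\qquad y\in Y.$$

The following conditions are assumed in Sections 3-5.

**Conditions (H)**

(a) The functions $f,g,h$ are continuous on $W\times Y$. For each $y$, $f$ and $g$ are convex in $x$, and $h$ is affine in $x$.

(b) For each $y\in Y$, problem (2) is feasible and $U(y)\neq\emptyset$. Each point of $Y$ has a neighborhood on which the sets $U(y)$ are uniformly bounded.

(c) Either (i) each $a_k$ exists on $Y$ and is affine in $y$, or (ii) $f$ and $g$ are differentiable in $x$.

**Remark 2.1.** Conditions (a) and (b) follow from the standing assumptions of Ref. 1 and the hypotheses of its Theorem 7.1. Condition (c)(i) is not repeated in the statement of that theorem, but it is invoked in the proofs of Property 4.5 and Lemma 7.1 there. Alternative (c)(ii) is an extension. Convexity of $Y$ and convexity in $y$ help in solving the subproblems, but are not needed below.

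## 3. Mathematical Properties

**Definition 3.1.** The linearized Lagrange function of iteration $k$ is

$$\ell_k(x,y)=L(x^k,y,u^k)+a_k(y)^T(x-x^k). \tag{3}$$

For a vertex $b$ of $X$, let $Q_k(b)$ be the set of $y\in Y$ satisfying the *qualifying constraints*

$$a_{k,i}(y)\ge0\ \text{ if } b_i=x_i^L,\qquad a_{k,i}(y)\le0\ \text{ if } b_i=x_i^U,\qquad i=1,\dots,n.$$

For each $k$, the sets $Q_k(b)$ cover $Y$.

**Property 3.1.**

(a) $a_k(y^k)=0$, and $\ell_k(x,y^k)=v(y^k)$ for every $x$.

(b) If $(x,y)$ is feasible for (1) and $y\in Q_k(b)$, then $\ell_k(b,y)\le f(x,y)$.

**Proof.** (a) We have $v(y^k)\le L(x^k,y^k,u^k)\le f(x^k,y^k)=v(y^k)$. Thus $x^k$ minimizes $L(\cdot,y^k,u^k)$ on the open set $W$, with value $v(y^k)$, and the gradient vanishes there.

(b) The qualifying constraints, convexity in $x$, and feasibility give, in turn,

$$\ell_k(b,y)\le\ell_k(x,y)\le L(x,y,u^k)\le f(x,y).\qquad\square$$

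**Lemma 3.1.** The functions $a_k$ and $\ell_k(x,\cdot)$, for all $k$ and all $x\in X$, are uniformly equicontinuous on $Y$. In particular, for each $\varepsilon>0$ there is a $\delta>0$, depending only on $\varepsilon$ and the problem, such that

$$\ell_k(x,y)\ge v(y^k)-\varepsilon\quad\text{whenever } x\in X,\ y\in Y,\ \|y-y^k\|\le\delta. \tag{4}$$

**Proof.** By (H)(b) and the compactness of $Y$, all optimal multipliers lie in one compact set $U^*$ of pairs $(\lambda,\mu)$ with $\mu\ge0$. Put $Z=X\times Y\times U^*$. Choose $r>0$ so that $W$ contains all points within distance $r$ of $X$. For $0<s\le r$, convexity gives

$$\frac{L(x,y,u)-L(x-se_i,y,u)}{s}\le\frac{\partial L}{\partial x_i}(x,y,u)\le\frac{L(x+se_i,y,u)-L(x,y,u)}{s}$$

at every point of $Z$ where the derivative exists. Both quotients are continuous on the compact set $Z$.

In case (i), taking $s=r$ bounds the $a_k$ uniformly on $Y$. The affine maps on $Y$ form a finite-dimensional space, so a bounded family of them has a common Lipschitz constant.

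In case (ii), the derivative is the supremum over $s$ of the left quotients and the infimum of the right ones. It is therefore both lower and upper semicontinuous, and hence uniformly continuous on $Z$.

In either case, the $a_k$ are uniformly equicontinuous. Since $L$ is uniformly continuous on $Z$ and $X$ is bounded, (3) shows that the $\ell_k(x,\cdot)$ are too. Property 3.1(a) now gives (4). $\square$

The continuity of the gradient in case (ii) is classical; compare Theorem 25.7 of Ref. 16.

## 4. The GOP Algorithm

By the *block* $(k,b)$ we mean the following constraints on $(t,y)\in\mathbb R\times Y$:

$$t\ge\ell_k(b,y),\qquad y\in Q_k(b).$$

The *region* of a set $S$ of blocks is $R(S)=\bigcap_{(k,b)\in S}Q_k(b)$, with $R(\emptyset)=Y$.

**STEP 0** – *Initialization.* Choose $\varepsilon>0$ and $y^1\in Y$. Set $K=1$ and start with an empty store.

**STEP 1** – *Primal problem.* Solve (2) at $y^K$ to obtain $x^K$ and $u^K$. Put $P_K=\min_{k\le K}v(y^k)$.

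**STEP 2** – *Selection of earlier blocks.* Put $S_1=\emptyset$. For $K>1$, define $S_K$ by one of the following rules, fixed for the whole run.

- *Rule P (as printed in Ref. 1).* For every $k<K$, take one block $(k,b)$ with $y^K\in Q_k(b)$.
- *Rule B (branch and bound).* Take $S_K=T_{K-1}$, the set of blocks of the subproblem that produced $y^K$.

**STEP 3** – *Relaxed dual subproblems.* For each vertex $b$ of $X$, minimize $t$ subject to the blocks in $S_K\cup\{(K,b)\}$. Store one optimal pair $(t,y)$ for each subproblem.

**STEP 4** – *Next trial point.* Remove from the store a pair with least $t$, and call it $(M_K,y^{K+1})$. Let $T_K$ be the set of blocks of its subproblem.

**STEP 5** – *Stopping test.* If $M_K\ge P_K-\varepsilon$, stop and return the best primal solution found. Otherwise, increase $K$ by one and go to Step 1.

**Remark 4.1.** Every subproblem in Step 3 has a solution. Its region contains $y^K$, by Step 2 and Property 3.1(a). The region is compact and the cuts are continuous, by Lemma 3.1. Ties may be broken arbitrarily.

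If $a_{K,i}$ does not depend on $y$, then it vanishes identically and $b_i$ is irrelevant. The restriction to *connected* variables in Ref. 1 thus only omits duplicate subproblems, which affects nothing below.

**Remark 4.2.** Rule B is not new; it is written out, for example, in Section 3.3 of Ref. 9. It matches the branch-and-bound interpretation in Section 5.2 of Ref. 1.

## 5. Finite ε-Convergence and ε-Global Optimality

**Theorem 5.1. (Finite ε-convergence)** Assume Conditions (H), and let $\varepsilon>0$. Take $\delta$ from Lemma 3.1, and cover $Y$ by $N<\infty$ sets of diameter at most $\delta$. Under either rule, the GOP algorithm stops after fewer than $2^{nN}$ iterations.

**Proof.** Arrange the executed iterations in a tree with root 1, the parent of iteration $K+1$ being the iteration that stored $(M_K,y^{K+1})$. An iteration stores at most $2^n$ pairs, and each pair is removed at most once. Hence a node has at most $2^n$ children.

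Let $k$ be a proper ancestor of a node $K+1$. Then $T_K$ contains a block $(k,b)$: under Rule P it has a block from every iteration up to and including the parent, and under Rule B blocks pass from parent to child. Since the stopping test failed at iteration $K$,

$$\ell_k(b,y^{K+1})\le M_K<P_K-\varepsilon\le v(y^k)-\varepsilon.$$

By (4), $\|y^{K+1}-y^k\|>\delta$.

Thus no two trial points on a branch lie in the same set of the cover, so a branch has at most $N$ nodes. The tree therefore has at most $1+2^n+\dots+2^{n(N-1)}<2^{nN}$ nodes. $\square$

**Theorem 5.2. (ε-Global optimality)** Assume Conditions (H). Suppose that Rule B is used, or that Rule P is used and the run satisfies

$$R(T_K)\subseteq R(S_{K+1})\quad\text{whenever iteration } K+1 \text{ is executed}. \tag{5}$$

Then:

(i) $M_K\le f^*\le P_K$ at every iteration.

(ii) The algorithm stops at a feasible point of (1) whose value is at most $f^*+\varepsilon$.

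**Proof.** Under Rule B, (5) holds with equality, so we may assume (5). Let $(x^*,y^*)$ solve (1); it exists by compactness. Call a subproblem *good* if its region contains $y^*$. By Property 3.1(b), the pair $(f^*,y^*)$ is feasible for any good subproblem, whose value is therefore at most $f^*$.

We claim that, whenever Step 4 begins, the store holds the solution of a good subproblem. This is true for $K=1$, because the sets $Q_1(b)$ cover $Y$. If such a solution is removed at iteration $K$ and the run continues, then $y^*\in R(S_{K+1})$ by (5). Since the sets $Q_{K+1}(b)$ cover $Y$, one of the new subproblems is good. This proves the claim.

Hence $M_K\le f^*$. Also $f^*\le P_K$, because $P_K$ is attained at a feasible point. By Theorem 5.1 the algorithm stops, and then $P_K\le M_K+\varepsilon\le f^*+\varepsilon$. $\square$

**Remark 5.1.** The termination proof in Ref. 1 extracts convergent subsequences of trial points, bounds, multipliers and primal solutions. It then applies three lemmas, which draw on a stability theorem of Meyer and the maximum theorem of Berge. The proof above compares each cut only with $v(y^k)$, the value at its own trial point, which is already included in the upper bound. It therefore needs no limit point, no monotonicity of $M_K$, and no continuity property of $v$ or $U$. The argument of Ref. 14, by comparison, uses a Lipschitz value function and a cluster point. The texts of Refs. 4-6 were not available to us for a similar comparison.

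## 6. Illustration for a Bilinear Problem

This section shows that Theorem 5.2 fails for Rule P if (5) is omitted. Consider

$$\min\ x_1y_1+x_2y_2,\qquad x\in[-1,1]^2,\quad y\in Y=\operatorname{conv}\{(0,0),\,(3,-2),\,(5,-1),\,(4,1)\}.$$

Here $v(y)=-\|y\|_1$, so $f^*=-6$, attained at $y=(5,-1)$. The multipliers of the bounds on $x_i$ are unique, being the positive and negative parts of $y_i$. Consequently,

$$\ell_k(x,y)=x^T(y-y^k)-\|y^k\|_1,\qquad a_k(y)=y-y^k.$$

Conditions (H) and all the hypotheses of Ref. 1 hold. The sets $Q_k(b)$ are the intersections of $Y$ with the four closed quadrants at $y^k$, and

$$\ell_k(b,y)=-\|y^k\|_1-\|y-y^k\|_1\qquad\text{for } y\in Q_k(b).$$

Take $0<\varepsilon<1$ and $y^1=(3,-2)$, and apply Rule P.

**Iteration 1:** The upper bound is $P_1=-5$. The four subproblems are as follows.

| Quadrant | Vertices of the region | Values of the cut | Stored pair |
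|---|---|---|---|
| Upper left | $(0,0),\ (3,-2),\ (3,\tfrac34)$ | $-10,\ -5,\ -\tfrac{31}4$ | $(-10,(0,0))$ |
| Upper right | $(3,-2),\ (5,-1),\ (4,1),\ (3,\tfrac34)$ | $-5,\ -8,\ -9,\ -\tfrac{31}4$ | $(-9,(4,1))$ |
| Each lower quadrant | $(3,-2)$ | $-5$ | $(-5,(3,-2))$ |

Thus $M_1=-10$ and $y^2=(0,0)$.

**Iteration 2:** We have $v(y^2)=0$, so $P_2=-5$. The upper left block of iteration 1 is selected. On its region $\|y\|_1\le5$, and each new cut equals $-\|y\|_1$ on its own quadrant. All new values are therefore at least $-5$. Thus $M_2=-9$ and $y^3=(4,1)$.

**Iteration 3:** We have $v(y^3)=-5$, so $P_3=-5$. The upper right blocks of iterations 1 and 2 are selected. The latter imposes $t\ge-y_1-y_2$, and $y_1+y_2\le5$ on $Y$. Again all new values are at least $-5$. Hence $M_3=P_3=-5$, and the algorithm stops with the value $-5>f^*+\varepsilon$.

No tie occurs in the choice of $y^2$, $y^3$ or the selected blocks. The optimum is lost because the constraint $y_2\ge0$, created to divide the left region, is imposed on the right region as well. The part of the right region with $y_2<0$ is then represented by no stored solution.

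**Remark 6.1.** This is a counterexample to Theorem 7.2 of Ref. 1 for the printed Step 2. The lower bound used there, Property 4.4, is verified for two iterations and then asserted by induction. When selected solutions are deleted, as Remark 4.2 and Step 4 of Ref. 1 prescribe, it can fail at the third iteration.

## 7. Illustration for a Nonsmooth Problem

This section shows that Condition (H)(c) cannot be weakened to the mere existence of the gradients $a_k$. Consider

$$\min\ \sqrt{(x-y)^2+y^2},\qquad x\in[-1,1],\quad y\in[0,1].$$

The objective is a norm, smooth away from the origin. The primal solution is $x=y$, with $v(y)=y$ and $U(y)=\{0\}$. Thus the hypotheses listed in Theorem 7.1 of Ref. 1 hold.

For $y^k>0$, put $\rho_k(y)=\sqrt{(y^k-y)^2+y^2}>0$. Then

$$a_k(y)=\frac{y^k-y}{\rho_k(y)},\qquad \ell_k(x,y)=a_k(y)(x-y)+\frac{y^2}{\rho_k(y)}.$$

Hence $Q_k(-1)=[0,y^k]$ and $Q_k(1)=[y^k,1]$. Since $|a_k|\le1$, we have $\ell_k(1,y)\ge-1$ on $Y$. Moreover,

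$$\ell_k(-1,0)=-1,\qquad \ell_k(-1,y)=-1-y+O(y^2)\ \text{ as } y\downarrow0,\qquad \ell_k(-1,y^k)>0. \tag{6}$$

Start at $y^1=\tfrac12$. Suppose that, before Step 3 of iteration $K$, we have $y^1>\dots>y^K>0$, $S_K=\{(k,-1):k<K\}$, and no stored value is below $-1$. This holds for $K=1$.

The subproblem with $b=1$ has value at least $-1$. By (6), the subproblem with $b=-1$ has value below $-1$, attained only in the open interval $(0,y^K)$. Its solution is the one removed in Step 4, so the supposition holds for $K+1$ under either rule.

Therefore $M_K<-1$ and $P_K>0$ for every $K$. For $\varepsilon\le1$, every step of the algorithm is defined, but it never stops.

## Conclusions

Under Conditions (H), finite ε-convergence of the GOP algorithm follows from one observation: trial points on a common branch of the iteration tree are uniformly separated. This holds for both selection rules and bounds the number of iterations. The proof of ε-global optimality also needs a minimizer to remain in the region of some stored subproblem. The branch-and-bound rule guarantees this. The printed rule does not, and it can return a point that is not ε-optimal even for a bilinear program.
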